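\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{prp}{Proposition}
\newtheorem{thm}[prp]{Theorem}
\newtheorem{cor}[prp]{Corollary}
\newtheorem{rmk}{Remark}
\newenvironment{pf}[1][Proof.]{\smallbreak\noindent{\it #1 }}{\hfill$\Box$\smallbreak}
\newcounter{example}
\newenvironment{ex}[1]{\refstepcounter{example}\smallbreak\noindent{\bf Example \theexample. #1 }}{\hfill$\Box$\smallbreak}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\RH}{\mathbb{RH}_\infty}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{Which Components Admit Scalable Stability Verification?}
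\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Networks of positively dominated systems have stability certificates with one number per node. We ask which other components allow short certificates. Fix a finite library of scalar, stable, strictly proper rational transfer functions, connect them by nonnegative gains, and require stability to persist when links are weakened. We prove a dichotomy. If every cascade of components attains its peak gain at a frequency where all components are real and nonnegative, then a bounded number of linear inequalities per node gives an exact test. For every other library the problem is coNP-hard, and on some graphs with $n$ nodes and degree at most four, every exact local semi-algebraic test needs on the order of $n^2$ numbers. This is as much as a copy of the whole model at each node. A tight bound on the bits in the largest certificate holds for arbitrary local tests with polynomially small gain margin. If the library contains a first order lag, the scalable case occurs exactly when all components are positively dominated.
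\end{abstract}

\section{Introduction}
A quadratic Lyapunov function for a network with $n$ nodes has in general on the order of $n^2$ coefficients. Rantzer \cite{Rantzer} showed that $n$ numbers are enough when the gains are nonnegative and the components are positively dominated, meaning that $|\bG(i\omega)|\le\bG(0)$ for all $\omega$. Each node then checks one linear inequality with its neighbors. The test is exact for \emph{connective stability} \cite{Siljak}, that is, stability that survives any weakening or loss of links.

This paper studies the converse. Is positive dominance needed for such a test to exist? For other components one might hope to succeed with a few more numbers per node, describing for example a supply rate or a dynamic multiplier. We settle the question for every finite library of scalar, stable, strictly proper rational components. For verification of connective stability with nonnegative gains, the conclusions are as follows:
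\begin{enumerate}
\item As soon as the library contains a first or second order lag, positive dominance of all components is necessary and sufficient for an exact local semi-algebraic test with boundedly many numbers per node.
\item In general the right condition is somewhat weaker. We call it \emph{finite dominance}. Under this condition, the linear inequalities of \cite{Rantzer} remain exact if they are imposed at finitely many fixed frequencies.
\item There is no intermediate case. Without finite dominance, some sparse graphs require certificates as large, up to a constant factor, as a global model at every node. On general graphs, even centralized verification is coNP-hard.
\end{enumerate}
We also show that the $n^2$ cost of verifying ordinary stability already appears for matrices that are Metzler except for one entry.

Many scalable sufficient conditions for stability are known, based on Nyquist arguments \cite{LV}, integral quadratic constraints \cite{AHPR} and dissipativity \cite{AMP}. For positively dominated systems, robust stability was characterized in \cite{CS}. Optimal control problems governed by one frequency, not necessarily zero, were studied in \cite{BPR}. Converse theorems such as \cite{KK} show that a given condition is necessary for stability against a whole class of uncertainties, and \cite{PL} describes the best margin that can be certified from a prescribed set of reported data. Here the network is known exactly, and the content of the certificate is free.

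Our notion of a local test comes from distributed computing \cite{KKP,GS,Feu}, where lower bounds are known for finite-state dynamics \cite{MMR}. The cut-and-paste argument of section~\ref{sec:cut} is standard in that field, and counting dimensions of real messages goes back at least to \cite{MR,Abelson}. Robust stability problems with arbitrary signed data are NP-hard \cite{Nem,PR}, and like \cite{PR} we reduce from the maximum cut problem. Those constructions are free to choose the dynamics. The new point here is to obtain hard instances from \emph{every} fixed library outside an explicit class, using nonnegative gains only, and thereby to locate the boundary exactly.

Notation is given in section~\ref{sec:notation} and the main results in section~\ref{sec:main}. The scalable case is treated in section~\ref{sec:dom}. Section~\ref{sec:cut} gives the tool for lower bounds and applies it to matrices with one negative link. Section~\ref{sec:res} builds tunable resonators from any library without finite dominance, and section~\ref{sec:lower} uses them to bound the certificate size. Section~\ref{sec:np} treats computational complexity.

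\section{Notation}\label{sec:notation}
We write $\R_+=[0,\infty)$, $t_+=\max(t,0)$, and $\Cp$ for the closed right half plane. Inequalities and absolute values of matrices are entrywise, $|x|_\infty=\max_j|x_j|$, and $\mathbf 1$ is a vector of ones. The proper real rational functions without poles in $\Cp$ form the space $\RH$, with norm $\|\cdot\|_\infty$. For a square matrix $M\ge0$, the spectral radius is an eigenvalue. It is less than one ($M$ is \emph{Schur}) if and only if $M\xi<\xi$ for some $\xi>0$, and if and only if the leading principal minors of $I-M$ are positive \cite{BP}.

A set is \emph{semi-algebraic} if it is a finite Boolean combination of sets defined by real polynomial inequalities. A map is semi-algebraic if its graph is. We use three facts \cite{vdD}. Projections of semi-algebraic sets are semi-algebraic. A point can be chosen semi-algebraically from each member of a semi-algebraic family of nonempty sets. A semi-algebraic map on an open set is continuous outside the zero set of some nonzero polynomial.

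\section{Local Tests and the Main Results}\label{sec:main}
A \emph{library} is a finite set $\{\bG_1,\ldots,\bG_r\}$ of nonzero, strictly proper elements of $\RH$. A \emph{cascade} is a nonempty product of library elements, with repetitions allowed, times a positive constant. Define
\[
Z=\{\zeta\ge0:\ \bG_j(i\zeta)\in\R_+\text{ for }j=1,\ldots,r\}.
\]
This set is finite. Indeed, a strictly proper $\bG\in\RH$ that is real at infinitely many imaginary points satisfies $\bG(s)=\bG(-s)$, so it has no poles and is zero. The library is called \emph{finitely dominated} if, for every cascade $\bK$, there is $\zeta\in Z$ with $\bK(i\zeta)=\|\bK\|_\infty$.

By a \emph{graph} we mean a directed graph in which each node $u$ is assigned a library element $\bG_{j(u)}$. It is \emph{sparse} if each node meets at most four links. A \emph{network} is obtained by placing a gain $\ell_{uv}\ge0$ on each link $v\to u$:
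\[
X=\bM_LX,\qquad \bM_L=\diag(\bG_{j(1)},\ldots,\bG_{j(n)})L,\qquad L=(\ell_{uv}).
\]
We say that $L$ is \emph{stable} if $\det(I-\bM_L(s))\ne0$ in $\Cp$. Any $L'$ with $0\le L'\le L$ is a \emph{reduction} of $L$, and $L$ is \emph{connectively stable} if all its reductions are stable.

A \emph{local test} on a graph specifies, for each node, a set of possible certificates and a condition. The condition at $v$ may involve the gains of the links that meet $v$, and the certificates of $v$ and of its neighbors in both directions. The test \emph{accepts} $L$ if some choice of certificates satisfies all the conditions. It may be designed specially for the graph, and no limit is placed on the work needed to find or check the certificates. In a \emph{real test}, the certificate of $v$ belongs to $\R^{k_v}$ and the conditions are semi-algebraic. Its \emph{size} is $\sum_vk_v$. In a \emph{binary test}, the certificate belongs to $\{0,1\}^{k_v}$ and the conditions are arbitrary. A test is
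\begin{itemize}
\item \emph{sound} if it accepts only stable networks,
\item \emph{complete} if it accepts all connectively stable networks,
\item \emph{$\epsilon$-complete} if it accepts all $L$ with link gains in $[\epsilon,1/\epsilon]$ such that $(1+\epsilon)L$ is connectively stable.
\end{itemize}

\begin{thm}\label{thm:easy}
Suppose that the library is finitely dominated. Then there is a constant $C$, depending only on the library, such that:
\begin{description}
\item[(1.1)] Every graph has a real test with $|Z|$ numbers per node that accepts exactly the connectively stable networks.
\item[(1.2)] For $0<\epsilon\le1/2$, every graph with $n$ nodes has an $\epsilon$-complete binary test with at most $C\log(n/\epsilon)$ bits per node that accepts only connectively stable networks.
\item[(1.3)] If the library has rational coefficients, then connective stability of networks with rational gains is decidable in polynomial time.
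\end{description}
\end{thm}

\begin{thm}\label{thm:hard}
Suppose that the library is not finitely dominated. Then there is a constant $C$, depending only on the library, such that:
\begin{description}
\item[(2.1)] For every $n\ge C$ there is a sparse graph with at most $n$ nodes on which every sound and complete real test has size at least $n^2/C$.
\item[(2.2)] For every $n\ge C$ there is a sparse graph with at most $n$ nodes on which, for $0<\epsilon\le n^{-C}$, every sound and $\epsilon$-complete binary test uses at least $n\log(1/\epsilon)/C$ bits at some node.
\item[(2.3)] Deciding connective stability of networks with rational gains, on graphs without a degree bound, is coNP-hard.
\end{description}
\end{thm}

\begin{rmk}
The orders in (2.1) and (2.2) cannot be improved. A sparse graph has at most $2n$ links, so each node can be given a list of upper bounds for all gains in its connected component. The node checks that its neighbors hold the same list, that its own gains obey the bounds, and that the list describes a connectively stable network. For a binary test, round the gains up to powers of $1+\epsilon$, at a cost of $O(\log(1/\epsilon))$ bits each. Thus, for $\epsilon=n^{-C}$, the two theorems contrast $O(\log n)$ bits with $\Theta(n\log n)$ bits.
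\end{rmk}

\begin{rmk}
An exact test for ordinary stability is sound and complete, so the bounds on certificate size apply to such tests too. Real tests include dissipation inequalities at the nodes, with a quadratic supply rate or a rational multiplier of given degree on each link. Local storage matrices cost nothing, since they can be eliminated by projection.
\end{rmk}

The two theorems give a converse to \cite[Theorem~10]{Rantzer}:

\begin{cor}\label{cor:pd}
Suppose that some library element satisfies $\bG(i\omega)\notin\R_+$ for all $\omega\neq0$, as do $1/(s+a)$ and $1/(s^2+ds+k)$ with $a,d,k>0$. Then the following statements are equivalent:
\begin{description}
\item[(3.1)] All library elements are positively dominated.
\item[(3.2)] Every graph has a sound and complete real test with one number per node.
\item[(3.3)] Sparse graphs with $n$ nodes have sound and complete real tests of size $o(n^2)$.
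\end{description}
\end{cor}
\begin{pf}
Here $Z\subset\{0\}$. Products of positively dominated functions are positively dominated, so finite dominance is equivalent to (3.1). Now use (1.1) and (2.1).
\end{pf}

\begin{ex}{Vehicles with inertia.}
Consider finitely many vehicle types with fixed damping $d_j>0$ and fixed total stiffness $k_j>0$:
\[
\ddot x_u+d_{j(u)}\dot x_u+k_{j(u)}x_u=\sum_v\ell_{uv}x_v .
\]
Since $|k-\omega^2+id\omega|^2=k^2+(d^2-2k)\omega^2+\omega^4$, one number per vehicle is enough if $d_j^2\ge2k_j$ for all $j$. If a single type violates this inequality, by however little, then Theorem~\ref{thm:hard} applies.
\end{ex}

\begin{ex}{A scalable library that is not positively dominated.}
Let
\[
\bF(s)=\frac{2s^2+1}{s^3+2s^2+s+1},\qquad \mathbf U(s)=\frac{s^2+2s+1}{s^2+s+1}.
\]
On the imaginary axis, $|\bF|\le1\le|\mathbf U|\le2$. Moreover, $\bF(0)=\bF(i)=\mathbf U(0)=1$ and $\mathbf U(i)=2$. A cascade from the library $\{\bF\mathbf U,\bF/\mathbf U\}$ is a multiple of $\bF^a\mathbf U^b$, which peaks at $\omega=0$ if $b\le0$ and at $\omega=1$ if $b\ge0$. Hence the library is finitely dominated, although its two elements have no common peak frequency.
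\end{ex}

\section{Finitely Dominated Libraries}\label{sec:dom}
Stability and performance are both decided by the frequencies in $Z$:

\begin{thm}\label{thm:lp}
For a network over a finitely dominated library, the following statements are equivalent:
\begin{description}
\item[(4.1)] $L$ is connectively stable.
\item[(4.2)] $\bM_L(i\zeta)$ is Schur for every $\zeta\in Z$.
\item[(4.3)] For every $\zeta\in Z$ there is $\xi^\zeta>0$ with $\bM_L(i\zeta)\xi^\zeta<\xi^\zeta$.
\end{description}
In this case, for all constant matrices $B,C\ge0$, the norm $\|C(I-\bM_L)^{-1}B\|_\infty$ is attained at a frequency in $Z$.
\end{thm}

\begin{rmk}
For positively dominated components, this is the static test of \cite[Theorem~10]{Rantzer}. Connective stability is then equivalent to $(I-\bM_L)^{-1}$ being stable and positively dominated.
\end{rmk}

\begin{pf}
The matrices $\bM_L(i\zeta)$ are nonnegative, so (4.2) and (4.3) are equivalent. If one of them has spectral radius $\rho\ge1$, then the reduction $L/\rho$ is unstable. Hence (4.1) implies (4.2).

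Conversely, every cascade satisfies $|\bK(s)|\le\sum_{\zeta\in Z}\bK(i\zeta)$ in $\Cp$. The entries of $|\bM_L(s)|^k$ are sums of absolute values of cascades, so every reduction $L'$ satisfies
\[
|\bM_{L'}(s)^k|\le|\bM_L(s)|^k\le\sum_{\zeta\in Z}\bM_L(i\zeta)^k,\qquad s\in\Cp .
\]
Under (4.2) the right hand side decays geometrically, and (4.1) follows.

For complex unit vectors $v,w$, put $f(s)=\sum_{k\ge0}|v|^TC|\bM_L(s)|^kB|w|$. Each power $f^p$ is a nonnegative constant plus a sum of absolute values of cascades, so $f(s)^p\le\sum_\zeta f(i\zeta)^p$. Letting $p\to\infty$ gives
\[
|v^*C(I-\bM_L(s))^{-1}Bw|\le f(s)\le\max_{\zeta\in Z} f(i\zeta)\le\max_{\zeta\in Z}\|C(I-\bM_L(i\zeta))^{-1}B\| ,
\]
which proves the last statement.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:easy}.]
For (1.1), node $v$ holds the numbers $\xi^\zeta_v$ and checks its rows of (4.3).

For (1.2), let $M=\bM_L(i\zeta)$ and suppose that $(1+\epsilon)M$ is Schur. Put $\widehat M=(1+\epsilon/2)M$ and $\xi=(I-\widehat M)^{-1}\mathbf 1\ge\mathbf 1$. The spectral radius of $\widehat M$ is at most $1-\epsilon/3$, so $\det(I-\widehat M)\ge(\epsilon/3)^n$. The entries of $\widehat M$ are $O(1/\epsilon)$, so Cramer's rule gives $\log\xi_v=O(n\log(n/\epsilon))$. Round each entry of $\xi$ up to a power of $1+\epsilon/2$ to get $\widetilde\xi$. Then
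\[
M\widetilde\xi\le\widehat M\xi<\xi\le\widetilde\xi .
\]
The exponents are integers of magnitude $O(n\epsilon^{-1}\log(n/\epsilon))$, and they serve as certificates.

For (1.3), the numbers $\bG_j(i\zeta)$ lie in a fixed real algebraic number field. The leading principal minors of $I-\bM_L(i\zeta)$ and their signs can therefore be computed in polynomial time.
\end{pf}

\section{Information Across a Cut}\label{sec:cut}
Consider networks $L_t(x,y)$ on a fixed graph, where $x,y\in[0,1]^m$ and $0<t\le t_0$. Split the nodes into two parts, so that links whose gains depend on $x$ have both ends in the first part, and links whose gains depend on $y$ have both ends in the second. A set of nodes that contains both ends of every link between the parts is called a \emph{separator}.

\begin{prp}\label{prp:cut}
Suppose that $L_t(x,y)$ or $L_t(y,x)$ is unstable whenever $|x-y|_\infty>t$. Let $S$ be a separator and consider a sound test.
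\begin{description}
\item[(5.1)] If the test is binary and, for some $t$, accepts $L_t(x,x)$ for all $x$, then $\sum_{v\in S}k_v\ge m\log_2(1/(2t))$.
\item[(5.2)] If the test is real and accepts $L_t(x,x)$ for all $x$ and $t$, and $(x,t)\mapsto L_t(x,x)$ is semi-algebraic, then $\sum_{v\in S}k_v\ge m$.
\end{description}
\end{prp}
\begin{pf}
Choose accepted certificates for $L_t(x,x)$ and let $\phi(x,t)$ be their restriction to $S$. Suppose that $\phi(x,t)=\phi(y,t)$. Use the certificates for $x$ on the first part and those for $y$ on the second. Every node of $L_t(x,y)$ then sees data that it has accepted in one of the two original networks. Hence $L_t(x,y)$ is accepted, and by symmetry so is $L_t(y,x)$. Soundness gives $|x-y|_\infty\le t$. A grid with spacing $2t$ now proves (5.1).

In (5.2) we may take $\phi$ semi-algebraic. It is continuous outside the zeros of a polynomial $t^k(p_0(x)+tp_1(x,t))$ with $p_0\not\equiv0$. Fix a closed ball in $(0,1)^m$ on which $p_0\ne0$. For all small $t$, the map $\phi(\cdot,t)$ is continuous on this ball. If $\sum_{v\in S}k_v<m$, the Borsuk--Ulam theorem gives two antipodal boundary points with the same image. This is impossible for small $t$.
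\end{pf}

The signs of the gains played no role in this proof. As a first application, we show that the linear certificates for Metzler matrices \cite[Proposition~1]{Rantzer} have no counterpart when one off-diagonal entry is negative.

\begin{thm}\label{thm:one}
For $n=8m$ there is a sparse graph with $n$ nodes and a distinguished link, with the following property. Consider the systems $\dot x=(L-I)x$ in which the distinguished gain is $-1$ and all other gains are nonnegative. Every real test that accepts exactly the stable ones has size at least $n^2/64$.
\end{thm}
\begin{pf}
Take two chains $u_1\to\cdots\to u_{4m}$ and $v_{4m}\to\cdots\to v_1$ with unit gains, and the distinguished link $v_1\to u_1$. Add links $u_k\to v_k$ with gains $w_{2k}$ and links $u_k\to v_{k+1}$ with gains $w_{2k+1}$. Every cycle uses the distinguished link. With $z=s+1$, the characteristic polynomial is therefore $z^n\chi(z)$, where $\chi(z)=1+\sum_{k=2}^{n}w_kz^{-k}$. Start from
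\[
\chi(z)=\prod_{j=1}^m\frac{(z+2)((z-1)^2+\omega_j^2)}{z^3}
=\prod_{j=1}^m\Big(1+\frac{\omega_j^2-3}{z^2}+\frac{2+2\omega_j^2}{z^3}\Big),\qquad\omega_j=j+1 .
\]
Then $w_2,\ldots,w_{3m}>0$ and the other $w_k$ vanish. The eigenvalues $\pm i\omega_j$ are simple, and all others equal $-1$ or $-3$.

Vary $a=(w_2,\ldots,w_{2m+1})$ and $b=(w_{6m+1},\ldots,w_{8m})$ slightly. Let $f(a,b)\in\R^m$ list the real parts of the eigenvalues near $i\omega_1,\ldots,i\omega_m$, so that stability means $f<0$. A real polynomial of degree less than $2m$ can take arbitrary complex values at the points $1/(1+i\omega_j)$. Hence $\partial f/\partial a$ and $\partial f/\partial b$ both have rank $m$. By the implicit function theorem, we can move to a nearby point $(a^0,b^0)>0$ with $f=0$. Let $U$ and $V$ be right inverses of the two derivatives there.

Fix a small $\eta>0$ and put $b(y)=b^0+\eta Vy$. For $0<t\le1$, let $a(x,t)$ be the unique point near $a^0$ in $a^0+U\R^m$ with $f(a(x,t),b(x))=-(\eta t/2)\mathbf 1$. This defines a semi-algebraic family $L_t(x,y)$, and $L_t(x,x)$ is stable. If $\eta$ is small enough, then
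\[
\big|f(a(x,t),b(y))+(\eta t/2)\mathbf 1-\eta(y-x)\big|_\infty\le\eta|y-x|_\infty/2 .
\]
Hence $L_t(x,y)$ is unstable when $y_j-x_j=|y-x|_\infty>t$ for some $j$. The sets $\{u_k,v_k,u_{k+1},v_{k+1}\}$ with $k=m+1,m+3,\ldots,3m-1$ are $m$ disjoint separators. By (5.2) the size is at least $m^2$.
\end{pf}

\section{Resonators from a Library Without Finite Dominance}\label{sec:res}
In the last proof, stability could be lost independently at $m$ different frequencies. We will create the same situation using nonnegative gains and prescribed components. From now on, the library is assumed not to be finitely dominated.

\begin{prp}\label{prp:H}
There is a cascade $\bH$ with $\|\bH\|_\infty=1$ such that, at every point of the finite set $\Omega=\{\omega\in\R:|\bH(i\omega)|=1\}$:
\begin{description}
\item[(7.1)] All $\bG_j(i\omega)$ are nonzero, and at least one lies outside $\R_+$.
\item[(7.2)] $\re\bH(i\omega)>0$, and $-\bH'(i\omega)/\bH(i\omega)$ is real and positive.
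\end{description}
\end{prp}
\begin{pf}
Let $\bK$ be a cascade that does not attain its norm on $Z$. There is a frequency where no $\bG_j$ vanishes and $|\bK|$ exceeds all its values on $Z$. For large $k$, the cascade $\bK^k\bG_1\cdots\bG_r$ therefore does not attain its norm on $Z$. After normalization it satisfies (7.1). A suitable power is close to $1$ at all the finitely many peaks, by Dirichlet's approximation theorem. Let $\bH$ be this power. Near $i\omega$, the function $\log|\bH|$ is harmonic and attains its maximum over $\Cp$ at $i\omega$. Its derivative along the imaginary axis vanishes there, and its derivative in the real direction is negative by Hopf's lemma. This gives (7.2).
\end{pf}

In a long loop, only the gains at the frequencies in $\Omega$ matter. Write $|\bF|_\Omega=\max_{\omega\in\Omega}|\bF(i\omega)|$.

\begin{prp}\label{prp:long}
Let $\mathcal F$ be a bounded set in a finite-dimensional subspace of $\RH$, and let $\eta>0$. For all sufficiently large $N$ and all $\bF\in\mathcal F$, the function $1-\bH^N\bF$ has no zero in $\Cp$ if $|\bF|_\Omega\le1-\eta$, and has a zero in $\Cp$ if $|\bF|_\Omega\ge1+\eta$.
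\end{prp}
\begin{pf}
It suffices to exclude a sequence of counterexamples $\bF_N\to\bF$ with $N\to\infty$. Outside any neighborhood of $i\Omega$ we have $\bH^N\to0$ uniformly in $\Cp$. Zeros of $1-\bH^N\bF_N$ in $\Cp$ must therefore approach $i\Omega$, and $|\bF_N|\ge1$ at such zeros. This proves the first claim.

For the second, let $|\bF(i\omega)|>1$ with $\omega\in\Omega$, and put $\tau=-\bH'(i\omega)/\bH(i\omega)>0$. Along a subsequence, $(\bH^N\bF_N)(i\omega+z/N)$ converges locally uniformly to $\gamma e^{-\tau z}$ with $|\gamma|>1$. The limit equals one at a point with $\re z>0$, so Hurwitz's theorem gives the desired zero.
\end{pf}

The next result is the key step. It gives a loop on the stability boundary that is stabilized by every reduction and whose oscillation frequencies can be moved.

\begin{prp}\label{prp:res}
There are cascades $\bK_1,\ldots,\bK_q$, an integer $N\ge2q+4$ and a number $t^*>0$ such that
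\[
\Lambda_c=\bH^N(c_1\bK_1+\cdots+c_q\bK_q)(\alpha+\beta\bH),\qquad c=(c_1,\ldots,c_q,\alpha,\beta),
\]
has the following properties, where $c^*=(t^*,\ldots,t^*,1,0)$:
\begin{description}
\item[(9.1)] If $0\le c\le c^*$ and $c\ne c^*$, then $1-\Lambda_c$ has no zero in $\Cp$.
\item[(9.2)] The function $1-\Lambda_{c^*}$ has zeros in $\Cp$, and they are all simple and imaginary. Let $s_l(c)$ denote their continuations to $c$ near $c^*$.
\item[(9.3)] At $c^*$, all $q+2$ partial derivatives of each $\re s_l$ are positive, and the complex numbers $\partial s_l/\partial\alpha$ and $\partial s_l/\partial\beta$ are linearly independent over $\R$.
\end{description}
\end{prp}
\begin{pf}
By (7.1), for each $\omega\in\Omega$ there is a power $\mathbf J_\omega$ of a library element such that $z_\omega=\mathbf J_\omega(i\omega)$ is nonzero and $\re z_\omega\le0$. Then
\[
\bP=\prod_{\omega\in\Omega}(1-\mathbf J_\omega/z_\omega)(1-\mathbf J_\omega/\bar z_\omega)-1
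\]
is a polynomial in the library elements with nonnegative coefficients and no constant term. Thus $\bP=\sum_k\bK_k$ is a finite sum of cascades, and $\bP=-1$ on $i\Omega$. For vectors $0\le u\le\mathbf 1$, put $\bP_u=\sum_ku_k\bK_k$ and $\mu=\max_u|\bP_u|_\Omega\ge1$. Call $(u,i\omega)$ \emph{extremal} if $\omega\in\Omega$ and $|\bP_u(i\omega)|=\mu$.

Extremal pairs have two properties. First, $|\bP_u(i\omega)|^2$ is strictly convex in each $u_k$, because $\bK_k(i\omega)\ne0$. Hence every $u_k$ is $0$ or $1$, and
\begin{equation}\label{eq:signs}
\re\frac{\bK_k(i\omega)}{\bP_u(i\omega)}>0\ \text{ if }u_k=1,\qquad
\re\frac{\bK_k(i\omega)}{\bP_u(i\omega)}<0\ \text{ if }u_k=0 .
\end{equation}
In particular there are finitely many extremal pairs. Second, $\bP_u(i\omega)$ is not a positive number. Otherwise $\bP_{\mathbf 1-u}(i\omega)=-1-\mu$, against the definition of $\mu$.

Let $t_N$ be the least $t\ge0$ such that $1-t\bH^N\bP_u$ has a zero in $\Cp$ for some $u$. By Proposition~\ref{prp:long} and compactness, $t_N$ exists for large $N$ and tends to $1/\mu$. Call $(u,s)$ \emph{critical} if $s\in\Cp$ and $t_N\bH(s)^N\bP_u(s)=1$. Then $s$ is imaginary, since a zero in the open half plane would persist for smaller $t$. As $N\to\infty$, critical pairs have $|\bH(s)|\to1$ and $|\bP_u(s)|\ge1/t_N$. Hence, for large $N$, every critical pair $(u,s)$ is as close as we wish to an extremal pair $(\bar u,i\omega)$.

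By (7.2), the number
\[
\tau=-N\bH'(s)/\bH(s)-\bP_u'(s)/\bP_u(s)
\]
is then nonzero, with argument as small as we wish. So $s$ is a simple zero of $1-t_N\bH^N\bP_u(\alpha+\beta\bH)$ at $(\alpha,\beta)=(1,0)$, and it moves according to
\begin{equation}\label{eq:move}
\frac{\partial s}{\partial u_k}=\frac{\bK_k(s)}{\tau\bP_u(s)},\qquad
\frac{\partial s}{\partial\alpha}=\frac1\tau,\qquad
\frac{\partial s}{\partial\beta}=\frac{\bH(s)}{\tau}.
\end{equation}
The last two derivatives have positive real parts. The real part of the first has the sign given by (\ref{eq:signs}) for $\bar u$. It follows that $u=\bar u$, since otherwise a small step from $u$ towards $\bar u$ would move $s$ into the open right half plane.

Moreover, $\bH(s)$ is not real. Indeed, $\bH$ is real at only finitely many imaginary points, so for large $N$ a real value would force $s=i\omega$. Then $\bH(s)=1$ by (7.2), and $\bP_{\bar u}(i\omega)=1/t_N>0$, which was excluded above.

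Fix such a large $N$. Among the critical pairs, choose one for which $u$ has the fewest nonzero entries. Keep only the cascades $\bK_k$ with $u_k=1$, and put $t^*=t_N$. For $c$ as in (9.1) we have $\Lambda_c=t_N\bH^N\bP_{u'}$ with $u'\le u$ and $u'\ne u$. All critical pairs have $0$--$1$ vectors, so minimality gives (9.1). Statements (9.2) and (9.3) follow from (\ref{eq:move}) and the properties proved for all critical pairs.
\end{pf}

To realize $\Lambda_c$ on a sparse graph, we use \emph{modules}. A module is a network with one output node and one input link, which carries a gain and is not yet attached to anything. Every cascade is the transfer function of a chain-shaped module, and series connection multiplies transfer functions. To add two modules, attach both to the output of a copy of $\bH$, and join their outputs to a second copy of $\bH$ by duplicates of its input link. This gives $\bH^2(\bF_1+\bF_2)$. Repeating along a binary tree, with unused branches left out, we obtain
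\begin{equation}\label{eq:tree}
\bH^{2d}(\bF_1+\cdots+\bF_m),\qquad m\le2^d,
\end{equation}
using fewer than $2^{d+1}$ extra copies of $\bH$. Since $N\ge2q+4$, these operations realize $\Lambda_c/\bH$ as a series connection of two sums and a cascade. Placing it in feedback around a copy of $\bH$ gives the \emph{resonator}
\[
\bR_c=\bH/(1-\Lambda_c).
\]
Its characteristic determinant is $1-\Lambda_c$, since all its cycles have a node in common. Here and in the next section, each node has at most two incoming and two outgoing links.

If the gains of a resonator are multiplied by arbitrary factors in $[0,1+\epsilon]$, its transfer function becomes
\begin{equation}\label{eq:reduce}
\kappa\bR_{c'}\qquad\text{with}\qquad0\le\kappa\le1+O(\epsilon),\quad0\le c'\le(1+O(\epsilon))c .
\end{equation}

\section{Lower Bounds on Certificate Size}\label{sec:lower}
We now connect two banks of resonators through long transmission lines. Each bank has $m$ channels tuned to different frequencies, so that one loop carries $m$ almost independent stability conditions.

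Let $m=2^d$, let $h\ge d\ge2$ be integers, and let $0<\delta\le e^{-C_0h}$. In this section, $C$ denotes positive constants that depend only on the library, and $Q$ denotes numbers of the form $e^{Ch}$. Both may change from line to line. The constant $C_0$ is chosen last, so that $Q\sqrt\delta$ is as small as needed. Note that $m\le Q$.

Choose small disjoint closed discs $D_l$ centered at the points $s_l(c^*)$, on which $\bH$ has no zeros or poles. Then choose a small closed ball $\mathcal U$ around $c^*$. For $c\in\mathcal U$, the partial derivatives of $\re s_l$ lie in $[1/C,C]$, and
\begin{equation}\label{eq:local}
\bR_c(s)=\frac{\rho_l(c,s)}{s-s_l(c)},\qquad s\in D_l,
\end{equation}
where $\rho_l$ is smooth and nonzero. By (9.1), (9.2), strict properness and compactness, there is $\epsilon_0>0$ such that
\begin{equation}\label{eq:far}
|1-\Lambda_c(s)|\ge1/C\quad\text{for }s\in\Cp,\ 0\le c\le c^*+\epsilon_0\mathbf 1,\quad\text{unless }c\in\mathcal U\text{ and }s\in\textstyle\bigcup_lD_l .
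\end{equation}

Fix a sufficiently small $\beta_0>0$, depending only on the library. For $j=1,\ldots,m$, define
\[
c^j=(t^*,\ldots,t^*,\alpha_j,\beta_0j/m),\qquad p_{jl}=s_l(c^j),\qquad\sigma_{jl}=-\re p_{jl},
\]
where $\alpha_j\le1$ is the unique number near $1$ for which $\min_l\sigma_{jl}=\delta$. The points $c^j$ and $p_{jl}$ lie well inside $\mathcal U$ and $D_l$. By (9.3), the map $(\alpha,\beta)\mapsto s_l$ is a local diffeomorphism, so
\begin{equation}\label{eq:sep}
|p_{jl}-p_{j'l'}|\ge1/(Cm)\qquad\text{for }(j,l)\ne(j',l').
\end{equation}

Suppose that $0\le c\le c^j+C\delta^3\mathbf 1$. If $c\in\mathcal U$, the bounds on the partial derivatives give
\begin{equation}\label{eq:damp}
-\re s_l(c)\ge\sigma_{jl}+|c-c^j|_\infty/C-C\delta^3 .
\end{equation}
For $s\in\Cp$ this implies $|s-s_l(c)|\ge\delta/2+|c-c^j|_\infty/C$. We also have $|s-p_{jl}|\le|s-s_l(c)|+C|c-c^j|_\infty$. Combine these bounds with (\ref{eq:local}), and use (\ref{eq:far}) and $|\bH(s)|\le C/(1+|s|)$ for the remaining pairs $(c,s)$. We conclude that, whether or not $c\in\mathcal U$, the resonator is stable and
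\begin{equation}\label{eq:bound}
|\bR_c(s)|\le\frac{C}{\min_l|s-p_{jl}|+|c-c^j|_\infty}\le\frac C\delta,\qquad s\in\Cp .
\end{equation}

We have no control over the phases of the residues in (\ref{eq:local}). For this reason, each channel will pass through four resonators. Let $\psi(w)$ be the largest real part of a fourth root of $w$. Then $\psi(w)\ge|w|^{1/4}/\sqrt2$, and therefore $\psi(w(1+z))\le(1+C|z|)\psi(w)$ for small complex $z$. Moreover,
\begin{equation}\label{eq:psi}
\psi(z_1z_2z_3z_4)\ge\re\prod_kz_k^{1/4}\ge\prod_k(\re z_k)^{1/4}\qquad\text{if all }\re z_k>0,
\end{equation}
by concavity of $\log\cos$. Put
\[
\bT=\bH^{4d+2h},\qquad g_{jl}=\bT(p_{jl})\rho_l(c^j,p_{jl})^4,\qquad\lambda_j=\max_l\psi(g_{jl})/\sigma_{jl}.
\]
Since $1/Q\le|g_{jl}|\le Q$, we have $1/(Q\delta)\le\lambda_j\le Q/\delta$.

For $a\in[1/4,2]^m$, the \emph{bank} with weights $a$ is the module (\ref{eq:tree}) with $\bF_j=a_j\lambda_j^{-2}\bR_{c^j}^2$. The factor $a_j\lambda_j^{-2}$ is placed on the input link of $\bF_j$. Form a closed loop from a bank with weights $a$, a line $\bH^h$, a bank with weights $b$, and a second line $\bH^h$. This network $L$ is sparse and has at most $C(m+h)$ nodes. Its graph does not depend on $a$, $b$ or $\delta$. All link gains lie in $[\delta^2/Q,Q]\subset[\delta^3,\delta^{-3}]$, and the loop transfer function is
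\begin{equation}\label{eq:Phi}
\Phi=\bT\Big(\sum_ja_j\lambda_j^{-2}\bR_{c^j}^2\Big)\Big(\sum_jb_j\lambda_j^{-2}\bR_{c^j}^2\Big).
\end{equation}

\begin{prp}\label{prp:bank}
If $C_0$ is large enough, the following holds for all $a,b\in[1/4,2]^m$:
\begin{description}
\item[(10.1)] \ If $a_jb_j\le1-\sqrt\delta$ for all $j$, then $(1+\delta^3)L$ is connectively stable.
\item[(10.2)] \ If $a_jb_j\ge1+\sqrt\delta$ for some $j$, then $L$ is unstable.
\end{description}
\end{prp}
\begin{pf}
Consider a reduction of $(1+\delta^3)L$. By (\ref{eq:reduce}), its loop transfer function $\widetilde\Phi$ has the form (\ref{eq:Phi}) with two changes. The weights are replaced by nonnegative numbers $a_j'\le(1+Q\delta^3)a_j$ and $b_j'\le(1+Q\delta^3)b_j$. Each of the four resonators in channel $j$ has its own parameter $c$, with $0\le c\le c^j+C\delta^3\mathbf 1$. The characteristic determinant is $1-\widetilde\Phi$ times the determinants of the resonators, which are stable. Hence instability means that $\widetilde\Phi(s)=1$ for some $s\in\Cp$.

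Given $s\in\Cp$, let $p_{jl}$ be closest to $s$ among all the points $p_{j'l'}$, and let $c(1),\ldots,c(4)$ be the parameters in channel $j$. By (\ref{eq:sep}) and (\ref{eq:bound}), the other channels contribute at most $Q\delta^2$ to each sum in (\ref{eq:Phi}), while channel $j$ contributes at most $Q$. Since $|\bT(s)|\le1$, we get
\begin{equation}\label{eq:one}
\widetilde\Phi(s)=a_j'b_j'\lambda_j^{-4}\bT(s)\prod_{k=1}^4\bR_{c(k)}(s)+O(Q\delta^2).
\end{equation}

Suppose that $\widetilde\Phi(s)=1$. Each of the four factors in (\ref{eq:one}) has modulus at most $C/\delta$, so each must have modulus at least $1/(Q\delta)$. Then (\ref{eq:bound}) gives $|s-p_{jl}|+|c(k)-c^j|_\infty\le Q\delta$. In particular $s\in D_l$ and $c(k)\in\mathcal U$. Put $z_k=s-s_l(c(k))$. From (\ref{eq:local}), (\ref{eq:one}) and the bound $|\bT'/\bT|\le Ch$ on $D_l$, we obtain
\[
z_1z_2z_3z_4=a_j'b_j'\lambda_j^{-4}g_{jl}\,(1+O(Q\delta)).
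\]
By (\ref{eq:damp}), $\re z_k\ge(1-C\delta^2)\sigma_{jl}$. Apply $\psi$ to both sides, and use (\ref{eq:psi}) and the definition of $\lambda_j$:
\[
(1-C\delta^2)\sigma_{jl}\le(a_jb_j)^{1/4}(1+Q\delta)\sigma_{jl}.
\]
Thus $a_jb_j\ge1-Q\delta>1-\sqrt\delta$. This proves (10.1).

For (10.2), choose $l$ with $\lambda_j=\psi(g_{jl})/\sigma_{jl}$. Let $z_0$ be a fourth root of $a_jb_j\lambda_j^{-4}g_{jl}$ with largest real part. Then
\[
\re z_0=(a_jb_j)^{1/4}\sigma_{jl}\ge(1+\sqrt\delta/5)\sigma_{jl},\qquad|z_0|\le2\sigma_{jl},\qquad|z_0|\le Q\delta .
\]
For $|z-z_0|\le\sqrt\delta\,|z_0|/20$, the point $p_{jl}+z$ therefore lies in the open right half plane, within distance $Q\delta$ of $p_{jl}$. There (\ref{eq:local}) and (\ref{eq:one}), applied to $L$ itself, give
\[
\Phi(p_{jl}+z)=(z_0/z)^4+O(Q\delta).
\]
On the boundary of this disc, $|1-(z_0/z)^4|\ge\sqrt\delta/10$. By Rouch\'e's theorem, $1-\Phi$ has a zero inside.
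\end{pf}

\begin{pf}[Proof of (2.1) and (2.2).]
Put $t=6\sqrt\delta$, and let $L_t(x,y)$ be the network with
\[
a_j=1+x_j,\qquad b_j=(1-\sqrt\delta)/(1+y_j).
\]
This family is semi-algebraic, since $\alpha_j$, $p_{jl}$ and $\lambda_j$ are semi-algebraic functions of $\delta$. By (10.1), every complete test and every $\delta^3$-complete test accepts $L_t(x,x)$. If $x_j-y_j>t$, then $a_jb_j\ge(1-\sqrt\delta)(1+3\sqrt\delta)\ge1+\sqrt\delta$, so $L_t(x,y)$ is unstable. Hence Proposition~\ref{prp:cut} applies. Two consecutive nodes on each of the two lines form a separator, and there are at least $\lfloor h/2\rfloor$ disjoint separators of this kind.

With $h=m$, statement (5.2) shows that the size of a sound and complete real test is at least $m^2/2$. With $h=d$ and $\delta=\epsilon^{1/3}$, the requirement $\delta\le e^{-C_0h}$ holds for $\epsilon\le m^{-C}$. Then (5.1) shows that four nodes together hold at least $m\log_2(\epsilon^{-1/6}/12)$ bits. In both cases the graph has at most $Cm$ nodes. It remains to take $m$ as the largest power of two with $Cm\le n$.
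\end{pf}

\section{Computational Complexity}\label{sec:np}
We use the following consequence of \cite{Hastad}. Let $\theta$ be the largest fraction of edges that can be cut by splitting the vertices of an undirected multigraph in two. There are constants $\theta_1<\theta_2$ such that it is NP-hard to distinguish $\theta\ge\theta_2$ from $\theta\le\theta_1$. In the construction below, a reduction of the gains chooses a side for each vertex.

\begin{pf}[Proof of (2.3).]
Consider modules without cycles, with positive gains and with a path from input to output. For such a module $\bS$ and $\omega\in\Omega$, let $\mu_\omega(\bS)$ be the largest modulus at $i\omega$ of the transfer function of a reduction. It is positive by (7.1), and multiplicative under series connection.

We first select frequencies where one cascade can play the role of a minus sign. Choose $\bS$ so that the set $\Omega'\subset\Omega$ of maximizers of $\mu_\omega(\bS)$ has as few elements as possible, and scale $\bS$ so that the maximum is one. For every other module $\bS_1$, the value $\mu_\omega(\bS_1)$ is constant on $\Omega'$. Otherwise $\bS^k\bS_1$ would have fewer maximizers for large $k$.

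Every unimodular number other than $1$ has a power with real part at most $-1/2$. By (7.1), there is thus a cascade $\bK$ with
\begin{equation}\label{eq:K}
|\bK(i\omega)|=1,\qquad|1+\bK(i\omega)|\le1
\end{equation}
at one point of $\Omega'$. The module $\mathbf X=\bH^2(\bH+\bH\bK)$ has $\mu_\omega(\mathbf X)=\max\{1,|\bK(i\omega)|,|1+\bK(i\omega)|\}$. Since $\mu_\omega(\bK)$ and $\mu_\omega(\mathbf X)$ are constant on $\Omega'$, (\ref{eq:K}) holds on all of $\Omega'$.

Given a multigraph with $E$ edges and no isolated vertices, build a module $\bF$ as follows, using constants $\lambda$ and $A$ to be chosen. For each vertex $u$, take two copies $\mathbf X_u$, $\mathbf Y_u$ of $\mathbf X$. One copy of $\bH$ feeds all $\mathbf X_u$, and all $\mathbf Y_u$ feed a second copy of $\bH$. Connect $\mathbf X_u$ to $\mathbf Y_u$ through $\lambda\deg(u)\bH/E$. For both orientations $(u,v)$ of every edge, connect $\mathbf X_u$ to $\mathbf Y_v$ through $\bH\bK/E$. Finally, connect the first copy of $\bH$ to the second through $A\bH^7\bK$.

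Fix $\omega\in\Omega'$ and put $z=\bK(i\omega)$. Up to the unimodular factor $\bH(i\omega)^9z$, the reductions of $\bF$ take the values
\begin{equation}\label{eq:values}
\kappa_0A+\frac1E\sum_{(u,v)}\big(\kappa_u\lambda\bar zx_uy_u+\kappa_{uv}x_uy_v\big),
\end{equation}
where the sum runs over oriented edges, the $\kappa$'s range over $[0,1]$, and $x_u,y_u$ range over $[0,1]+[0,1]z$. The largest real part of the second term is
\[
J_\omega=\max_{x,y}\frac1E\sum_{(u,v)}\big[\lambda(\re\bar zx_uy_u)_++(\re x_uy_v)_+\big].
\]
We claim that if $\lambda$ is large enough, independently of the multigraph, then
\begin{equation}\label{eq:J}
J_\omega=2\lambda+\gamma_\omega\theta,\qquad\gamma_\omega=1+(\re z^2)_+ .
\end{equation}

By convexity in each variable, we may assume $x_u,y_u\in\{0,1,z,1+z\}$. These points have modulus at most one by (\ref{eq:K}). If $x_uy_u\ne z$, changing $(x_u,y_u)$ to $(1,z)$ increases the first terms in the sum by at least a fixed multiple of $\lambda\deg(u)$, and decreases the second terms by at most $2\deg(u)$. For large $\lambda$ we may thus assume $x_uy_u=z$ for all $u$. This leaves the states $(1,z)$ and $(z,1)$, together with a third state $(1+z,1+z)$ if $\re z=-1/2$.

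An edge contributes $(\re x_uy_v)_++(\re x_vy_u)_+$ to the second terms. This is $0$ if its ends have equal states, and $\gamma_\omega$ if they have the first two states. When the third state exists, $\gamma_\omega=1$, and an edge with exactly one end in that state contributes $1/2$. Replacing each occurrence of the third state by one of the first two, independently and uniformly at random, does not decrease the sum in expectation. This proves (\ref{eq:J}).

The second term in (\ref{eq:values}) has modulus at most $2\lambda+2$. For large $A$, it follows that $\mu_\omega(\bF)=A+J_\omega+O(1/A)$ on $\Omega'$. For fixed $A$, the values $\mu_\omega(\bF)$ on $\Omega\setminus\Omega'$ are bounded independently of the multigraph. Hence, for a sufficiently large fixed $k$,
\[
\max_{\omega\in\Omega}\mu_\omega(\bS^k\bF)=A+2\lambda+\theta\max_{\omega\in\Omega'}\gamma_\omega+O(1/A).
\]
Choose $A$ large and scale $\bS^k\bF$ by a constant. For some fixed $\eta>0$, the maximum is then at most $1-2\eta$ if $\theta\le\theta_1$, and at least $1+2\eta$ if $\theta\ge\theta_2$.

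The lengths of the paths through this module, and the sum of their gains, are bounded independently of the multigraph. The transfer functions of all its reductions therefore lie in one bounded set of a finite-dimensional space. Apply Proposition~\ref{prp:long} to a bounded neighborhood of this set, and close the loop through $\bH^N$ with the resulting fixed $N$. Call the network $L$. If $\theta\ge\theta_2$, then $L$ has an unstable reduction. If $\theta\le\theta_1$, then $(1+\epsilon)L$ is connectively stable for a small fixed $\epsilon>0$, since the factor $1+\epsilon$ changes each cycle gain by a factor $1+O(\epsilon)$.

Each gain of $L$ is a constant from a fixed finite set, times $1$, $1/E$ or $\deg(u)/E$. Round these constants up, once and for all, to rational numbers within a factor $1+\epsilon$. Both conclusions are preserved, and the network is constructed in polynomial time.
\end{pf}

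\section{Conclusions}
For finite libraries of scalar, stable, strictly proper rational components with nonnegative couplings, exact local verification of connective stability is scalable precisely when the library is finitely dominated. In the presence of a first or second order lag, this means positive dominance. Designing local control loops to achieve positive dominance, as proposed in \cite{Rantzer}, is then the only way to get exact local semi-algebraic tests of linear size on all graphs.

The lower bounds concern worst-case graphs and small margins. We leave two questions open:
\begin{itemize}
\item What is the corresponding dichotomy for components with several inputs and outputs?
\item For a fixed margin $\epsilon$ and arbitrarily large sparse graphs, how many bits per node are needed without finite dominance?
\end{itemize}

\end{document}
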